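# A Short Proof of the Quantum–Classical Separation for Continuous Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olivucci et al. proved that sampling Gevrey-smooth Gibbs states with barrier amplitude $\alpha$ on the torus $\mathbb T^d$ takes $\Omega(\alpha)$ classical queries of any order, while roughly $\alpha^{1/2+1/d}$ quantum gradient queries suffice. We give an elementary, self-contained proof. The quantum algorithm is amplitude-amplified rejection sampling on a *pair* of uniform points. It needs only their energy difference, which is a one-dimensional integral of the gradient. No spectral gap, Fourier analysis, singular value transformation or annealing is used. For the classical bound we place the hidden bump in the potential instead of the density, so that its Gevrey estimate follows from the product rule. The resulting theorem holds on a smaller instance class and has a better dependence on $d$.

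## I. Introduction

Quantum speedups for sampling are usually measured against particular classical algorithms. Olivucci, Sobchuk, Hoque, Hnybida, Kim, Shayeghi and Ronagh [1] recently obtained one that holds against all classical algorithms with local access to the target. They consider Gibbs states $p\propto e^{-\beta E}$ on $\mathbb T^d$ whose potential is Gevrey smooth and whose density values differ by a factor of at most $\alpha$. On a suitable class of such states, the classical query complexity exceeds the quantum one by a factor $\alpha^{1/2-1/d}$, up to logarithms and powers of $d$.

Their proof is the only one we know of. Its quantum half develops the sampler of Leng, Ding, Chen and Lin [2]. It discretizes the Witten Laplacian, controls the discrete gap and ground state by a Galerkin comparison, filters by singular value thresholding along an annealing schedule, and upsamples by Fourier interpolation. Its classical half builds a bump in the density and bounds every derivative of its logarithm, using contour integrals and weighted pointwise estimates. We show that the theorem follows without any of these steps.

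Our upper bound rests on one observation. Write $V=\beta E$, draw $x$ and $y$ independently and uniformly, and accept with probability

$$
\frac{e^{V(y)-V(x)}}{\alpha}\le 1. \tag{1}
$$

This expression factorizes, so an accepted $x$ has law exactly $p$. Since $V(y)-V(x)$ has mean zero, Jensen's inequality shows that a pair is accepted with probability at least $1/\alpha$. Amplitude amplification therefore needs $O(\sqrt\alpha)$ rounds. Each round computes $V(x)-V(y)$ by integrating $\nabla V$ along a segment.

The tools around this observation are known. Quantum rejection sampling goes back to Grover [3] and was developed in [4]. It is based on amplitude amplification [5, 6] and has been applied to Gibbs distributions before [7, 8]. In its usual form it needs the weights and a good bound on the largest one, or else a maximum-finding stage as in [9]. The second point in (1) removes this need. It cancels an unknown constant, in the spirit of auxiliary-variable methods such as [10]. Line integrals of the gradient have served in classical accept–reject steps, both through quadrature [11, 12] and through unbiased estimators [13].

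For the lower bound we keep the hide-and-seek argument of [1], which belongs to the tradition of [14, 15], and reprove it in a paragraph. What changes is the hard instance. We take the potential itself to be a multiple of a cutoff function, so no logarithm has to be differentiated. Bumps in the potential also appear in [15], and our cutoff is the classical infinite convolution of boxes [16, Theorem 1.3.5].

Section II states the theorem and compares it with that of [1]. Section III gives the quantum sampler, Section IV gives the hard instances, and Section V combines them. The appendices prove the three standard lemmas we use, so that no cited result is needed.

## II. Statement of the Main Result

*Setting.* Let $\mu$ be the uniform probability measure on $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. The target is $p\propto e^{-V}$, where $V=\beta E$ is smooth and $2\pi$-periodic and $\beta>0$ is known. Accuracy is measured by $\mathrm{TV}(p,p')=\sup_B|p(B)-p'(B)|$. For a multi-index $a\in\mathbb N^d$ we write $|a|=\sum_j a_j$ and $a!=\prod_j a_j!$. We also write $\zeta(s)=\sum_{j\ge1}j^{-s}$. Implicit constants depend only on $s$ and, in bounds on the ratio of complexities, on $\varepsilon_0$.

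*Instance class.* The class and both query models are those of [1].

**Definition 1** (Gevrey potential class). For $s\ge1$, $\alpha\ge1$ and $\xi,\rho>0$, the class $\mathscr W^s(\alpha,\xi,\rho)$ consists of the states $p\propto e^{-V}$ with

$$
\max V-\min V\le\log\alpha,
\qquad
\|\partial^aV\|_\infty\le \xi\,(a!)^s\rho^{-|a|}\quad\text{for all }a\ne0. \tag{2}
$$

Decreasing $\rho$ enlarges the class.

*The quantum model.* A first-order quantum algorithm may call $O_{\nabla E}:|x\rangle|b\rangle\mapsto|x\rangle|b\oplus\nabla E(x)\rangle$ and its inverse. Its cost $N_{\rm q}$ is the worst-case number of calls. As in [1], oracle answers and arithmetic on them are treated as exact. Remark A.1 covers rounded answers.

*The classical model.* A query at $x$ returns $\log p(x)$ and its derivatives up to some order, which may be infinite. An algorithm draws a random seed independently of $p$. Each query point, and the output, is a measurable function of the seed and the earlier answers. The complexity $N_{\rm cl}$ is the least number of queries with which some algorithm achieves total variation error below $\varepsilon$ on every member of the class.

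*The main result.*

**Theorem 1** (Separation). *Let $s>1$, $d\ge1$, $0<\varepsilon\le\varepsilon_0<\frac12$ and $\alpha\ge1+4/(\frac12-\varepsilon_0)$. Define $\rho_*$ by*

$$
1/\rho_*=3\zeta(s)\,d\,\alpha^{1/d}\log\alpha. \tag{3}
$$

*For every $0<\rho\le\rho_*$, sampling $\mathscr W^s(\alpha,\frac12,\rho)$ to accuracy $\varepsilon$ with classical queries of any order requires*

$$
N_{\rm cl}\ge\frac{1-2\varepsilon_0}{8}\,\alpha, \tag{4}
$$

*whereas a first-order quantum algorithm achieves*

$$
N_{\rm q}=O\!\left(\sqrt\alpha\;\frac d\rho\,\log^s\!\Big(\frac{d}{\rho\varepsilon}\Big)\log\frac1\varepsilon\right). \tag{5}
$$

*In particular, take $1/\rho=3\zeta(s)\,d^{1+s}\alpha^{1/d}\log^s\alpha$, or any $\rho\le\rho_*$ of the same order. Then*

$$
\frac{N_{\rm cl}}{N_{\rm q}}
=\Omega\!\left(\frac{\alpha^{1/2-1/d}}{d^{\,2+s}\,\log^{2s}(\alpha d)\,\log^{s+1}\frac1\varepsilon}\right). \tag{6}
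$$

**Remark 1** (Comparison). This contains [1, Theorem 1], which assumes $d>2s$ and takes $\xi=\frac12$ and $1/\rho=\Theta(d^{1+s}\alpha^{1/d}\log^s\alpha)$. The classical bound there is $\frac{1-2\varepsilon_0}{16}(\alpha-1)$, which follows from (4). The quantum bound there is

$$
\tilde O\!\left(\sqrt{\alpha d}\,\Big(1+\frac{d+\xi}{\rho}\Big[ds+\log\frac{\alpha(1+\xi/\rho)}{\varepsilon}\Big]^s\Big)\log\frac1\varepsilon\right).
$$

It follows from (5), because at $\xi=\frac12$ the square bracket is at least $\log\frac d{\rho\varepsilon}$. The ratio there is $\tilde\Omega\big(\alpha^{1/2-1/d}/(d^{5/2+2s}\log^{s+1}\frac1\varepsilon)\big)$, which follows from (6). As in [1], the ratio is $e^{\Omega(d)}$ when $\log\alpha=\Omega(d)$ and $\log\log\frac1\varepsilon=o(d)$.

## III. Upper Bound for Quantum Gibbs Sampling

In this section $s\ge1$, $\alpha\ge1$ and $\xi,\rho>0$ are arbitrary, and $p\in\mathscr W^s(\alpha,\xi,\rho)$. We represent points of the torus in $[0,2\pi)^d$ and set $R=2\pi d/\rho$.

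### A. Energy differences and amplification

To run the rule (1) we must compute energy differences and amplify acceptance. The two lemmas below do this, and Appendix A proves them.

**Lemma 1** (Quadrature). *For each integer $k\ge1$ there are an integer $n\le k+2^{s+1}Rk^s$ and real weights $c_0,\dots,c_{n-1}$, depending only on $s$, $R$ and $k$, such that*

$$
D(x,y)=\sum_{i=0}^{n-1}c_i\,(x-y)\cdot\nabla V\big(y+\tfrac in(x-y)\big)
$$

*differs from $V(x)-V(y)$ by at most $\xi R\,2^{-k}$ for all $x,y\in[0,2\pi)^d$.*

**Lemma 2** (Amplitude amplification [5, 6]). *Let $A$ be a unitary with*

$$
A|0\rangle=\sqrt q\,|\psi_1\rangle|1\rangle+\sqrt{1-q}\,|\psi_0\rangle|0\rangle
$$

*for unit vectors $\psi_0,\psi_1$. Let $J$ be a known positive integer with $J^{-2}\le q\le\frac34$. There is a procedure using $A$ and $A^{-1}$ at most $2J$ times in total that reports success with probability at least $\frac14$. On success it returns exactly $|\psi_1\rangle$.*

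### B. Gibbs sampling by rejection on pairs

Given $0<\varepsilon<\frac12$, put

$$
k=\big\lceil\log_2(2+12\xi R/\varepsilon)\big\rceil
$$

and take $n$ and $D$ from Lemma 1. Divide $[0,2\pi)^d$ into half-open cubic cells of side $2\pi/2^k$. Let $G$ be the set of their lower corners, and let $\bar x\in G$ be the corner of the cell containing $x$. For $u,v\in G$ define

$$
w(u,v)=\frac{e^{-D(u,v)}}{2\alpha}.
$$

> **Algorithm 1** (Rejection sampling on pairs)
>
> 1. Let $A$ be the following circuit. Prepare the uniform superposition over $(u,v)\in G^2$, compute $D(u,v)$, rotate a flag qubit to $\sqrt{w(u,v)}\,|1\rangle+\sqrt{1-w(u,v)}\,|0\rangle$, and uncompute $D(u,v)$.
> 2. Apply Lemma 2 with $J=\lceil2\sqrt\alpha\rceil$ until it succeeds, for at most $T=\lceil4\log(2/\varepsilon)\rceil$ attempts.
> 3. On success, measure $u$ and output a uniform point of its cell. If all attempts fail, output $0$.

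**Theorem 2** (Quantum upper bound). *The output law $\hat p$ of Algorithm 1 satisfies $\mathrm{TV}(\hat p,p)<\varepsilon$, and the algorithm makes*

$$
N_{\rm q}=O\big(\sqrt\alpha\,(k+Rk^s)\log\tfrac1\varepsilon\big)
$$

*gradient queries.*

*Proof.* *Step 1 (the weights).* By (2) with $|a|=1$, we have $|V(x)-V(\bar x)|\le\xi R2^{-k}$, and likewise for $y$. With Lemma 1, this shows that $D(\bar x,\bar y)$ is within $3\xi R2^{-k}\le\varepsilon/4$ of $V(x)-V(y)$. Hence, for all $x$ and $y$,

$$
e^{-\varepsilon/4}\,\frac{e^{V(y)-V(x)}}{2\alpha}
\;\le\; w(\bar x,\bar y)\;\le\;
e^{\varepsilon/4}\,\frac{e^{V(y)-V(x)}}{2\alpha}. \tag{7}
$$

Since $e^{\varepsilon/4}<\frac32$, the upper bound and (1) give $w\le\frac34$, so $A$ is well defined.

*Step 2 (success probability and cost).* The flag of $A|0\rangle$ equals $1$ with probability

$$
q=\iint w(\bar x,\bar y)\,d\mu(x)\,d\mu(y).
$$

Jensen's inequality gives $\iint e^{V(y)-V(x)}\,d\mu(x)\,d\mu(y)\ge1$. By (7), therefore, $\frac1{4\alpha}\le q\le\frac34$. So Lemma 2 applies, with $|\psi_1\rangle\propto\sum_{u,v}\sqrt{w(u,v)}\,|u,v\rangle$. All $T$ attempts fail with probability at most $(3/4)^T\le\varepsilon/2$. Each use of $A$ or $A^{-1}$ makes $2n$ queries, so $N_{\rm q}\le4nJT$, which is the stated bound.

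*Step 3 (accuracy).* Conditioned on success, the density of the output with respect to $\mu$ is

$$
\frac{\int w(\bar x,\bar y)\,d\mu(y)}{q}
\;\ge\; e^{-\varepsilon/2}\,\frac{e^{-V(x)}}{\int e^{-V}d\mu}.
$$

Here we applied (7) to the numerator and the denominator and cancelled $\int e^{V}d\mu$. The last fraction is the density of $p$ with respect to $\mu$. Thus $\hat p(B)\ge(1-\varepsilon/2)^2\,p(B)$ for every measurable set $B$. Applying this to $B$ and to its complement gives $\mathrm{TV}(\hat p,p)\le1-(1-\varepsilon/2)^2<\varepsilon$. ∎

## IV. Lower Bound for Classical Gibbs Sampling

### A. The hide-and-seek argument

The next lemma is the hide-and-seek bound of [1, Theorem 3]. We include its proof for completeness.

**Lemma 3** (Hide-and-seek). *Let $p_0$ be a smooth positive density that equals a constant $\kappa$ outside a closed set $K\subsetneq\mathbb T^d$. Suppose a classical algorithm with $N$ queries samples every translate $p_g=p_0(\cdot-g)$ to accuracy $\varepsilon$. Then*

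$$
(N+1)\,\mu(K)\ge p_0(K)-\varepsilon .
$$

*Proof.* Fix the seed and answer every query with $(\log\kappa,0,0,\dots)$. This produces $N$ query points and one output point, none of which depends on $g$. If all $N+1$ points avoid $g+K$, these answers are the true answers for $p_g$. In that case the run on $p_g$ is the same run, and its output avoids $g+K$.

For $g\sim\mu$, a fixed point lies in $g+K$ with probability $\mu(K)$. Averaged over $g$ and the seed, the output on $p_g$ therefore lies in $g+K$ with probability at most $(N+1)\mu(K)$. By accuracy, this probability is at least $p_0(K)-\varepsilon$ for every $g$. ∎

The proof applies to any local oracle, since its answer at a point outside $g+K$ does not depend on $g$.

### B. The hard instances: Gevrey wells

We need a one-dimensional cutoff, which Appendix B constructs.

**Lemma 4** (Gevrey cutoff). *Let $s>1$ and $0<2\nu<r$. There is a smooth function $h:\mathbb R\to[0,1]$ with $h(t)=1$ for $|t|\le r-2\nu$, with $h(t)=0$ for $|t|>r$, and with*

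$$
\|h^{(k)}\|_\infty\le(k!)^s\big(\zeta(s)/\nu\big)^k\qquad\text{for all }k\ge0.
$$

For $\alpha>2$, apply it with $r=\pi(2/\alpha)^{1/d}<\pi$ and $\nu=r/(4d)$. On $[-\pi,\pi]^d$ set

$$
V_0(x)=-(\log\alpha)\prod_{j=1}^dh(x_j),\qquad K=[-r,r]^d. \tag{8}
$$

Since $V_0$ vanishes outside $K$, its periodic extension is smooth. The density $p_0\propto e^{-V_0}$ is constant on $\mathbb T^d\setminus K$.

**Proposition 1** (Hard family). *Every translate of $p_0$ belongs to $\mathscr W^s(\alpha,\frac12,\rho_*)$. Moreover, $\mu(K)=2/\alpha$ and $p_0(K)\ge\frac12$.*

*Proof.* The values of $V_0$ lie in $[-\log\alpha,0]$. By (3),

$$
\frac{\zeta(s)}{\nu}=\frac4\pi\,\zeta(s)\,d\,\Big(\frac\alpha2\Big)^{1/d}\le\frac1{2\rho_*\log\alpha}.
$$

For $a\ne0$, differentiate (8) factor by factor. Since $2\log\alpha\ge1$, we get

$$
\|\partial^aV_0\|_\infty\le(\log\alpha)\,(a!)^s\,(2\rho_*\log\alpha)^{-|a|}\le\tfrac12\,(a!)^s\rho_*^{-|a|}.
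$$

This proves (2), which is invariant under translation.

Next, $\mu(K)=(r/\pi)^d=2/\alpha$. On the inner cube $[-r+2\nu,\,r-2\nu]^d$ we have $e^{-V_0}=\alpha$. By Bernoulli's inequality, this cube has measure $\frac2\alpha(1-\frac1{2d})^d\ge\frac1\alpha$. Hence

$$
\int_Ke^{-V_0}d\mu\;\ge\;1\;\ge\;\int_{\mathbb T^d\setminus K}e^{-V_0}d\mu,
$$

which gives $p_0(K)\ge\frac12$. ∎

## V. Quantum–Classical Separation

*Proof of Theorem 1.* The hypothesis on $\alpha$ implies $(1-2\varepsilon_0)\alpha\ge8$. In particular, $\alpha>8$ and $\rho_*<1$.

*Step 1 (classical bound).* Since $\rho\le\rho_*$, the class contains the family of Proposition 1. Lemma 3 gives $(N_{\rm cl}+1)\frac2\alpha\ge\frac12-\varepsilon_0$, and so

$$
N_{\rm cl}\ge\frac{1-2\varepsilon_0}{4}\,\alpha-1\ge\frac{1-2\varepsilon_0}{8}\,\alpha .
$$

*Step 2 (quantum bound).* Apply Theorem 2 with $\xi=\frac12$. Here $R=2\pi d/\rho>1$ and $k=O(\log\frac d{\rho\varepsilon})$. Thus $k+Rk^s\le2Rk^s$, and (5) follows.

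*Step 3 (the ratio).* The explicit radius in the last part of the theorem is at most $\rho_*$, because $d\ge1$ and $\log\alpha\ge1$. Whenever $1/\rho=\Theta(d^{1+s}\alpha^{1/d}\log^s\alpha)$, we have $\log\frac d{\rho\varepsilon}=O\big(\log(\alpha d)\log\frac1\varepsilon\big)$. Then (5) becomes

$$
N_{\rm q}=O\big(\alpha^{1/2+1/d}\,d^{\,2+s}\log^{2s}(\alpha d)\,\log^{s+1}\tfrac1\varepsilon\big).
$$

Dividing (4) by this bound gives (6). ∎

**Remark 2** (Origin of the speedup). The factor $\alpha^{1/d}$ in our quantum bound is the cost of integrating the gradient. With a coherent oracle for the values of $E$, two queries replace Lemma 1, and the same proof gives $N_{\rm q}=O(\sqrt\alpha\log\frac1\varepsilon)$. The separation thus comes from amplitude amplification alone. The spectral methods of [1, 2] can also exploit a Poincaré constant much smaller than $\alpha$. Algorithm 1 does not do this, and the separation does not require it.

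## References

[1] E. Olivucci, M. Sobchuk, S. Hoque, J. Hnybida, K. W. Kim, A. Shayeghi and P. Ronagh, *Provable quantum–classical separation for continuous Gibbs sampling*, arXiv:2608.24527 (2026).

[2] J. Leng, Z. Ding, Z. Chen and L. Lin, *Operator-level quantum acceleration of non-logconcave sampling*, arXiv:2505.05301 (2025).

[3] L. K. Grover, *Synthesis of quantum superpositions by quantum computation*, Phys. Rev. Lett. **85**, 1334 (2000).

[4] M. Ozols, M. Roetteler and J. Roland, *Quantum rejection sampling*, ACM Trans. Comput. Theory **5**, 11 (2013).

[5] M. Boyer, G. Brassard, P. Høyer and A. Tapp, *Tight bounds on quantum searching*, Fortschr. Phys. **46**, 493 (1998).

[6] G. Brassard, P. Høyer, M. Mosca and A. Tapp, *Quantum amplitude amplification and estimation*, Contemp. Math. **305**, 53 (2002).

[7] D. Poulin and P. Wocjan, *Sampling from the thermal quantum Gibbs state and evaluating partition functions with a quantum computer*, Phys. Rev. Lett. **103**, 220502 (2009).

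[8] A. W. Harrow, *Small quantum computers and large classical data sets*, arXiv:2004.00026 (2020), Section 3.2.

[9] Y. Hamoudi, *Preparing many copies of a quantum state in the black-box model*, arXiv:2207.11014 (2022).

[10] J. Møller, A. N. Pettitt, R. Reeves and K. K. Berthelsen, *An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants*, Biometrika **93**, 451 (2006).

[11] B. Remy et al., *Probabilistic mass mapping with neural score estimation*, arXiv:2201.05561 (2022), Appendix A.

[12] K. H. Lam, T. Farghly, C. Williams, J. Yang, Y. W. Teh and A. Doucet, *Metropolis-adjusted diffusion models*, arXiv:2605.09654 (2026).

[13] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, *High-accuracy sampling for diffusion models and log-concave distributions*, arXiv:2602.01338 (2026).

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

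[15] S. Chewi, P. Gerber, H. Lee and C. Lu, *Fisher information lower bounds for sampling*, Proc. Algorithmic Learning Theory (2023).

[16] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. (Springer, 1990).

## Appendix A: Details of the Upper Bound

*Proof of Lemma 1.* Let $f(t)=(x-y)\cdot\nabla V(y+t(x-y))$, so that $\int_0^1f=V(x)-V(y)$. By the chain rule, $f^{(k)}$ is a sum of $d^{k+1}$ terms. Each term is a derivative $\partial^aV$ with $|a|=k+1$, multiplied by $k+1$ coordinates of $x-y$. These coordinates have modulus at most $2\pi$, and $a!\le(k+1)!\le2^kk!$. So (2) gives

$$
\|f^{(k)}\|_\infty\le\xi R^{k+1}(2^kk!)^s .
$$

Put $m=\lceil2^{s+1}Rk^{s-1}\rceil$ and $n=mk$. Each interval $[\frac jm,\frac{j+1}m)$, $0\le j<m$, contains $k$ of the nodes $i/n$. On that interval, replace $f$ by the polynomial of degree less than $k$ that interpolates it at those nodes. By the remainder formula for Lagrange interpolation and $k!\le k^k$, the pointwise error is at most

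$$
\frac{\|f^{(k)}\|_\infty}{k!\,m^k}\le\xi R\Big(\frac{2^sRk^{s-1}}{m}\Big)^k\le\xi R\,2^{-k}.
$$

The integral of the piecewise polynomial over $[0,1]$ is $\sum_ic_if(i/n)$, where $c_i$ is the integral of the Lagrange basis polynomial of the node $i/n$ over its interval. This sum is $D(x,y)$. ∎

*Proof of Lemma 2.* Write $q=\sin^2\theta$ with $0<\theta\le\pi/3$. Let $S$ negate the states whose flag is $1$. On the real plane spanned by $|\psi_0\rangle|0\rangle$ and $|\psi_1\rangle|1\rangle$, the operator $Q=A(2|0\rangle\langle0|-I)A^{-1}S$ is a product of reflections in two lines at angle $\theta$. It is therefore a rotation by $2\theta$, and

$$
Q^jA|0\rangle=\sin\big((2j+1)\theta\big)|\psi_1\rangle|1\rangle+\cos\big((2j+1)\theta\big)|\psi_0\rangle|0\rangle .
$$

Prepare this state for a uniformly random $j\in\{0,\dots,J-1\}$ and measure the flag. This takes $2j+1\le2J$ uses of $A$ and $A^{-1}$. The outcome $1$ leaves the state $|\psi_1\rangle$, and its probability is

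$$
\frac1J\sum_{j=0}^{J-1}\sin^2\big((2j+1)\theta\big)=\frac12-\frac{\sin4J\theta}{4J\sin2\theta}\ge\frac14,
$$

because $\sin2\theta\ge\sin\theta\ge1/J$. ∎

**Remark A.1** (Finite precision). All query points of Algorithm 1 lie on a finite grid, and the answers may be rounded. Each Lagrange basis polynomial above is bounded by $k^{k-1}$ on its interval, so $\sum_i|c_i|\le k^k$. An error of at most $\tau$ in each coordinate of $\nabla V$ therefore changes $D$ by at most $2\pi d\,k^k\tau$. If we increase $k$ by one and take $\tau=\varepsilon/(16\pi d\,k^k)$, then (7) still holds. Thus $O(k\log k+\log(d/\varepsilon))$ fractional bits per coordinate suffice.

## Appendix B: Details of the Lower Bound

*Proof of Lemma 4.* Let $b_j=\nu j^{-s}/\zeta(s)$ for $j\ge1$, so that $\sum_jb_j=\nu$. Let the random variables $U_j$ be independent and uniform on $[-b_j,b_j]$. Define

$$
h_j(t)=\mathbb P\Big(\Big|t+\sum_{i\ge j}U_i\Big|\le r-\nu\Big),\qquad h=h_1 .
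$$

Each $h_j$ takes values in $[0,1]$. Since $|\sum_iU_i|\le\nu$, we have $h(t)=1$ for $|t|\le r-2\nu$ and $h(t)=0$ for $|t|>r$.

Conditioning on $U_j$ gives $h_j(t)=\frac1{2b_j}\int_{t-b_j}^{t+b_j}h_{j+1}$. So every $h_j$ is continuous, and consequently

$$
h_j'(t)=\frac{h_{j+1}(t+b_j)-h_{j+1}(t-b_j)}{2b_j}.
$$

By induction on $k$, every $h_j$ is $k$ times continuously differentiable, with $\|h_j^{(k)}\|_\infty\le\|h_{j+1}^{(k-1)}\|_\infty/b_j$. Iterating this inequality yields

$$
\|h^{(k)}\|_\infty\le\frac1{b_1\cdots b_k}=(k!)^s\Big(\frac{\zeta(s)}{\nu}\Big)^k. \qquad ∎
$$
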